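# On the Size and Strength of Formulations for the Two-level Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-level uncapacitated facility location (TUFL) problem with $m$ clients, $p$ minor and $q$ major facilities has a weak single-commodity formulation of size $O(mp+pq)$ and a stronger multi-commodity formulation of size $O(mpq)$. We determine the optimal tradeoff between size and worst-case integrality gap, up to logarithmic factors. The result covers all linear formulations whose constraints do not depend on the costs, with arbitrary auxiliary variables. The objective is to minimize nonnegative fixed and per-unit arc costs, which need not be metric.

For $r$ at least a constant times $(mp+pq)\log m$, the best gap attainable with $r$ inequalities is $\max\{1,\min\{p,\,mpq/r\}\}$, up to a factor polylogarithmic in $mpq$. The term $mpq/r$ is attained by merging clients into groups, and the term $p$ by classifying minor facilities according to their load. The lower bound holds already for formulations that approximately imply the dicut inequalities of single clients. Its proof separates a slack matrix from the terms of a nonnegative factorization, using weights adapted to the factorization by vector balancing.

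*Subject classification:* Facility Location: Discrete; Integer Programming: Extended formulations; Networks: Fixed-charge flows.

---

In the two-level uncapacitated facility location (TUFL) problem, goods travel from major facilities through minor facilities to clients. Opening a facility incurs a fixed cost, and shipping incurs a cost per unit on each arc. All demand must be met at least total cost.

Aardal, Labbé, Leung and Queyranne (1994) compared two ways of modelling TUFL. The multi-commodity model has a variable for every path, and is strong but large. The single-commodity model has a variable for every arc, and is small but weak. They proposed to strengthen the latter by the dicut collection inequalities of Rardin and Wolsey (1993), and closed by raising the question of the tradeoff between model size and quality. One might hope that well-chosen cuts, or better auxiliary variables, recover most of the strength at a small fraction of the size. We show that in the worst case they do not, and we determine how much is lost at each size.

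Intermediate models have been proposed in several settings. Van Vyve and Wolsey (2006) introduced approximate extended formulations with a parameter that controls their size, and Kazemi et al. (2021) studied partial aggregation of commodities in network design. Lower bounds for arbitrary formulations rest on the factorization theorem of Yannakakis (1991), which Braun et al. (2015) extended to approximations. Braverman and Moitra (2013), Braun and Pokutta (2016) and Chan et al. (2016) obtained superpolynomial bounds for approximating hard problems in this way. Less is known about whether a flow formulation of cubic size can be compressed. For the spanning tree polytope, Pokutta (2026) proved a cubic bound for symmetric formulations, also for approximation factors below $3/2$. Pelleriti and Pokutta (2026) proved a superquadratic bound for exact formulations without symmetry, and another version of their preprint announces a near-cubic one. We know of no earlier result that determines the size needed by a location or fixed-charge flow model as a function of its gap.

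In Section 1 we define formulations and state the main result. When $m=p=q$, it says that the product of size and gap is at best $m^3$, up to logarithmic factors, throughout the range from nearly quadratic to cubic size. In Section 2 we give two formulations that attain the bound. The lower bound is the main contribution. We develop the balancing argument behind it in Section 3, and prove it in Section 4. Section 5 discusses the scope of the result. Two standard proofs are deferred to the Appendix.

## 1 Formulations of TUFL and Their Gaps

The sets of clients, minor facilities and major facilities are $M$, $J$ and $K$, of sizes $m,p,q\ge2$. Every client has unit demand. Throughout,
$$n=mpq,\qquad L=\ln n,\qquad H_m=1+\tfrac12+\dots+\tfrac1m .$$
All constants, including those in $O(\cdot)$, are absolute. We write $[\cdot]$ for the indicator of a statement and $\|\cdot\|$ for the Euclidean norm. Random elements and random subsets are uniform unless stated otherwise.

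A *solution* opens some facilities, assigns each client to an open minor facility, and supplies each used minor facility from one open major facility. We record it as $(v,w,y,z)$. Here $v_{ij}$ is the flow from minor facility $j$ to client $i$, and $w_{jk}$ is the flow from major facility $k$ to $j$. The variables $y_j$ and $z_k$ indicate the open facilities. Plans with split flows are convex combinations of solutions. For costs $c,d,f,g\ge0$, let OPT be the minimum over all solutions of
$$\sum_{i,j}c_{ij}v_{ij}+\sum_{j,k}d_{jk}w_{jk}+\sum_j f_jy_j+\sum_k g_kz_k. \tag{1}$$

A *formulation* is a polyhedron $Q$ in any dimension, together with an affine map to $(v,w,y,z)$-space under which the image of $Q$ contains all solutions. It may depend on $m,p,q$, but not on the costs. Its *size* is the number of inequalities describing $Q$; variables and equations are not counted. Let $\mathrm{LP}(Q)$ be the infimum of (1) over $Q$. The *gap* of $Q$ is the least $\rho\ge1$ such that $\mathrm{OPT}\le\rho\,\mathrm{LP}(Q)$ for all nonnegative costs, and is infinite if there is no such $\rho$.

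The multi-commodity formulation MC has variables $x_{ijk}\ge0$ and $y_j,z_k\in[0,1]$, and constraints
$$\sum_{j,k}x_{ijk}=1,\qquad v_{ij}=\sum_kx_{ijk}\le y_j,\qquad \sum_jx_{ijk}\le z_k,\qquad w_{jk}=\sum_ix_{ijk}.$$

**Theorem 1** *There are constants $C,\kappa>0$ with the following property. Let $r\ge C(mp+pq)\ln m$ and*
$$R=\max\{1,\ \min\{p,\ mpq/r\}\}.$$

*(a) Some formulation of size at most $r$ has gap at most $CR\ln m$.*

*(b) Every formulation of size at most $r$ has gap at least $\kappa R/L^6$. This remains true if* OPT *is replaced by* LP(MC) *in the definition of the gap.*

For $i\in M$, $S\subseteq J$ and $T\subseteq K$, let
$$\mathrm{cut}_{i,S,T}(v,w,z)=\sum_{j\notin S}v_{ij}+\sum_{j\in S}\sum_{k\notin T}w_{jk}+\sum_{k\in T}z_k. \tag{2}$$
The *dicut inequality* $\mathrm{cut}_{i,S,T}\ge1$ is valid for MC. Indeed, the three sums bound the flow to client $i$ along the paths with $j\notin S$, with $j\in S$ and $k\notin T$, and with $k\in T$, respectively. Part (b) follows from the next theorem, which we prove in Section 4.

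**Theorem 2** *There is a constant $0<\kappa\le1$ with the following property. Let $r\ge mp$ and $\rho\ge1$. If a formulation of size at most $r$ satisfies $\mathrm{cut}_{i,S,T}\ge1/\rho$ for all $i,S,T$, then*
$$\rho\ \ge\ \kappa\,\min\{p,\ mpq/r\}/L^6 .$$

## 2 Two Small Formulations

A *tree* consists of one major facility, some minor facilities, and some clients, each assigned to one of these minor facilities. Its cost is the sum of its fixed costs and the shipping costs of its clients. The following consequence of Chvátal (1979) is proved in the Appendix.

**Proposition 3** *Suppose the trees are given nonnegative weights so that every client lies in trees of total weight at least one. Then* OPT *is at most $H_m$ times the weighted cost of the trees.*

### 2.1 Aggregating Clients

Partition $M$ into $\lceil m/s\rceil$ groups of at most $s$ clients. Let $x_{Gjk}\ge0$ be the flow to group $G$ through $j$ and $k$. Let $u_{jk}\ge0$ indicate that $k$ supplies $j$; such pair variables occur in Barros and Labbé (1994). Formulation $\mathrm{AG}_s$ consists of $v\ge0$ and, for all values of the free indices,
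$$\sum_jv_{ij}=1,\qquad \sum_kx_{Gjk}=\sum_{i\in G}v_{ij},\qquad \sum_Gx_{Gjk}=w_{jk},$$
$$x_{Gjk}\le s\,u_{jk},\qquad \sum_jx_{Gjk}\le s\,z_k,\qquad \sum_ku_{jk}\le y_j,\qquad u_{jk}\le z_k .$$

**Proposition 4** *Formulation $\mathrm{AG}_s$ has size $O(mp+pq+mpq/s)$ and gap at most $2sH_m$.*

**Proof.** The size is immediate. Given a feasible point and $i\in G$, put $x_{ijk}=x_{Gjk}v_{ij}/\sum_{i'\in G}v_{i'j}$, with $0/0=0$. Then $\sum_kx_{ijk}=v_{ij}$, $\sum_ix_{ijk}=w_{jk}$ and $x_{ijk}\le x_{Gjk}$.

For each $k$ with $z_k>0$ we sample a tree, in the manner of Garg, Konjevod and Ravi (2000). Include each $j$ independently with probability $u_{jk}/z_k$. Each client $i$ marks each included $j$ independently with probability $x_{ijk}/(su_{jk})$, and is assigned to a marked facility if there is one.

Client $i$ thus marks the facilities $j$ independently, with probabilities $x_{ijk}/(sz_k)$ whose sum is at most one. It therefore joins the tree with probability at least half this sum. Give the distribution for $k$ total weight $2sz_k$. Every client is then covered with weight at least $\sum_{j,k}x_{ijk}=1$. The weighted cost is at most $2s$ times the fixed costs in (1) plus twice the shipping costs. Apply Proposition 3. ∎

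**Example 1**

Route client $i$ through $j$ and $k$, and all other clients through two other facilities, which are fully open. Then $\mathrm{AG}_s$ allows $u_{jk}=z_k=1/s$, so that $\mathrm{cut}_{i,\{j\},\{k\}}=1/s$. This particular point is easily cut off. However, for $s\le\min\{m,p,q\}$, Theorem 2 shows that every formulation of comparable size violates some dicut inequality almost as badly.

### 2.2 Classifying Loads

For $\ell=0,\dots,\lfloor\log_2m\rfloor$, a minor facility has *class* $\ell$ if it serves at least $2^\ell$ and fewer than $2^{\ell+1}$ clients. Let $v^\ell_{ij}\ge0$ and $u^\ell_{jk}\ge0$ stand for $v_{ij}$ and $u_{jk}$ if $j$ has class $\ell$, and for zero otherwise. Formulation LC is
$$\sum_jv_{ij}=1,\qquad v_{ij}=\sum_\ell v^\ell_{ij},\qquad v^\ell_{ij}\le\sum_ku^\ell_{jk},\qquad \sum_iv^\ell_{ij}\le2^{\ell+1}\sum_ku^\ell_{jk},$$
$$\sum_{k,\ell}u^\ell_{jk}\le y_j,\qquad \sum_\ell u^\ell_{jk}\le z_k,\qquad \sum_\ell2^\ell u^\ell_{jk}\le w_{jk}.$$

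**Proposition 5** *Formulation* LC *has size $O((mp+pq)\ln m)$ and gap at most $pH_m$.*

**Proof.** For each $u^\ell_{jk}>0$, sample a tree on the facilities $k$ and $j$ that contains client $i$ with probability $v^\ell_{ij}/\sum_{k'}u^\ell_{jk'}$. Its expected number of clients is at most $2^{\ell+1}$. Give this distribution weight $u^\ell_{jk}$. Each client is covered with weight one, and the weighted cost is at most $c\cdot v+2\,d\cdot w+f\cdot y+p\,g\cdot z$. Apply Proposition 3. ∎

**Proof of Theorem 1.** For (a), take the better of LC and $\mathrm{AG}_s$, where $s=\lceil C'mpq/r\rceil$ for a large constant $C'$. For (b), observe that (2) is an objective of the form (1) with $\mathrm{OPT}\ge\mathrm{LP}(\mathrm{MC})\ge1$. A formulation with gap $\rho$, in either sense, therefore satisfies the hypothesis of Theorem 2. The case $R=1$ is trivial. ∎

**Corollary 6** *Let $m=p=q$ and $2H_m\le\rho<\kappa m/L^6$. The least size of a formulation with gap at most $\rho$ lies between $\kappa m^3/(\rho L^6)$ and $O(m^3L/\rho)$.*

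**Proof.** Theorem 2 with $r=m^2$ excludes sizes up to $m^2$, and for larger sizes it gives the lower bound. For the upper bound take $s=\lfloor\rho/(2H_m)\rfloor$ in Proposition 4. ∎

## 3 Balancing Nonnegative Matrices

In Section 4 we meet a matrix with entries $[j\notin S]+[k\in T]-1/\rho$, except on the block $j\in S$, $k\notin T$, which we give weight zero. Put weight $-1$ on the block $j\notin S$, $k\in T$, and weight $+1$ on the two remaining blocks. If the blocks have equal size, the weighted sum is negative. We would like the same weights to be nonnegative on the terms of a small factorization.

Fixed weights are too crude for this, since a term may be out of balance by much more than the margin $1/\rho$. We therefore adjust the weights to the terms, first on a single row or column. The proof uses a device from the sparsification of subspaces of $\ell_1$ (Talagrand, 1990; Cohen and Peng, 2015).

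**Proposition 7** *Let $I$ and $\mathcal V\subset\mathbf R^I$ be finite and let $\eta>0$. Let $\Pi$ be a symmetric $I\times I$ matrix with $0\preceq\Pi\preceq\mathrm{Id}$ and all diagonal entries at most $\eta$. Let $P$ be a random subset of $I$. With probability at least $1-2(|I|+|\mathcal V|)e^{-1/(648\eta)}$ there is a vector $\omega\in\mathbf R^I$ such that $\omega_j=-1$ for $j\in P$, $\omega_j\in[\frac34,\frac54]$ for $j\notin P$, and*
$$|\langle\omega,a\rangle|\le\eta^{-1/2}\|(\mathrm{Id}-\Pi)a\|\qquad\text{for all }a\in\mathcal V. \tag{3}$$

**Proof.** Let $\sigma_j=-1$ for $j\in P$ and $\sigma_j=1$ otherwise. Let $\lambda_a$ be the right-hand side of (3). Suppose that no $\omega$ exists. The vectors $(\langle\omega,a\rangle)_{a\in\mathcal V}$ allowed by the coordinate conditions form a compact convex set disjoint from the box $\prod_a[-\lambda_a,\lambda_a]$. By separation there is $x=\sum_a\mu_aa$ with
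$$\langle\sigma,x\rangle-\tfrac14\sum_{j\notin P}|x_j|>\sum_a\lambda_a|\mu_a| .$$
Equivalently,
$$\sum_j\sigma_j\left(x_j-\tfrac18|x_j|\right)>\tfrac18\|x\|_1+\sum_a\lambda_a|\mu_a| .$$
Then $x\ne0$, so we may scale to get $\|x\|_1+\sum_a\lambda_a|\mu_a|=1$. With $\varphi(t)=(8t-|t|)/9$ we obtain $\sum_j\sigma_j\varphi(x_j)>1/9$.

Let $\mathcal D$ be the convex hull of the vectors $\pm\Pi e_j$ for $j\in I$ and $\pm(\mathrm{Id}-\Pi)a/\lambda_a$ for $\lambda_a>0$. This set does not depend on $P$. Its generators have norm at most $\sqrt\eta$, since $\|\Pi e_j\|^2\le\Pi_{jj}$. Moreover
$$x=\sum_jx_j\Pi e_j+\sum_a\mu_a(\mathrm{Id}-\Pi)a\ \in\ \mathcal D .$$

The function $\varphi$ is 1-Lipschitz and vanishes at zero. For such functions, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$\mathbf E\,F\Big(\tfrac12\sup_{x\in\mathcal D}\Big|\sum_j\sigma_j\varphi(x_j)\Big|\Big)\le\mathbf E\,F\Big(\sup_{x\in\mathcal D}|\langle\sigma,x\rangle|\Big)$$
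for every convex increasing $F:\mathbf R_+\to\mathbf R_+$. Take $F(t)=e^{\tau t}$. The supremum on the right is attained at a generator, so the right-hand side is at most $2(|I|+|\mathcal V|)e^{\tau^2\eta/2}$. By Markov's inequality, the failure probability is at most $2(|I|+|\mathcal V|)e^{\tau^2\eta/2-\tau/18}$. Choose $\tau=1/(18\eta)$. ∎

We now balance all rows and columns at once. The number of matrices that can be handled is, up to logarithmic factors, the number of entries. The deletion step below is related to the reduction of leverage scores in Cohen et al. (2015), and uses a determinant potential as in Cohen, Musco and Pachocki (2016).

**Proposition 8** *There is a constant $C_0$ with the following property. Let $U$ be a set of $N$ elements, with $Nq\le n$. Let $\mathcal H$ be a family of $h$ matrices in $[0,1]^{U\times K}$, and let $\mathcal V$ be a set of at most $n^2$ vectors in $\mathbf R^U$. Suppose that*
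$$C_0\big((N+q)L^2+hL^4\big)\le Nq. \tag{4}$$
*Let $S\subseteq U$ and $T\subseteq K$ be independent random subsets, and put $A=(U\setminus S)\times T$. With probability at least $3/4$ there is a matrix $W\in[-1,\frac54]^{U\times K}$ such that:*

*(a) $W=0$ on $S\times(K\setminus T)$, $W\ge0$ outside $A$, and the sum $W(A)$ of the entries in $A$ is at most $-Nq/8$;*

*(b) the sum of each row $j\notin S$, and of each column $k\in T$, lies in $[-n^{-5},n^{-5}]$;*

*(c) $\langle W,B\rangle\ge-n^{-5}$ for all $B\in\mathcal H$;*

*(d) $|\sum_jW_{jk}a_j|\le100\sqrt L\,\|a\|$ for all $k\in T$ and $a\in\mathcal V$.*

**Proof.** Put $\eta=10^{-4}/L$ and $\delta=n^{-8}$. For large $C_0$, condition (4) makes $N$, $q$ and $n$ large, and gives $h\le n$.

*Step 1: deleting entries.* This step does not depend on $S$ or $T$. A *line* is a row or a column of $U\times K$. We maintain:

- a set $\Omega$ of live entries, initially $U\times K$;
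- for each $B\in\mathcal H$ a residual matrix $B'$, initially $B$;
- for each line $\ell$ a list of vectors on $\ell$, initially containing only the all-ones vector.

All vectors and matrices are restricted to the current live entries. The *mass* of a vector or matrix is the sum of its live entries. For each line put
$$\Gamma_\ell=\mathrm{Id}+\delta^{-2}\sum_{a\text{ in the list of }\ell}aa^{\mathsf T},\qquad \Pi_\ell=\mathrm{Id}-\Gamma_\ell^{-1}.$$
Repeat the following operations as long as one applies.

(i) If a residual $B'$ has mass $\mu>\delta$ and one of its lines has mass greater than $\eta\mu$, append that line of $B'$ to the corresponding list and replace it by zeros in $B'$.

(ii) If $(\Pi_\ell)_{ee}>\eta$ for a live entry $e$ of a line $\ell$, delete $e$ from $\Omega$.

The mass of a residual starts at no more than $n$ and never increases. Operation (i) multiplies it by at most $1-\eta$. Hence (i) is applied at most $1+9L/\eta=O(L^2)$ times to each residual, and at most once to each of its lines.

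Consider $\Phi=\sum_\ell\ln\det\Gamma_\ell\ge0$. Inserting a vector $a$ in a list raises $\Phi$ by $\ln(1+\delta^{-2}a^{\mathsf T}\Gamma_\ell^{-1}a)\le18L$. This also accounts for the initial vectors. Deleting $e$ replaces $\Gamma_\ell$ by a principal submatrix for both lines through $e$. By Cramer's rule this multiplies $\det\Gamma_\ell$ by $(\Gamma_\ell^{-1})_{ee}=1-(\Pi_\ell)_{ee}\le1$. Thus (ii) lowers $\Phi$ by at least $\eta$. The number of deletions is therefore $O((N+q)L^2+hL^4)$, which is at most $Nq/10$ by (4).

At termination, $0\preceq\Pi_\ell\preceq\mathrm{Id}$ and the diagonal entries of $\Pi_\ell$ are at most $\eta$. For $a$ in the list of $\ell$ we have $\Gamma_\ell\succeq\mathrm{Id}+\delta^{-2}aa^{\mathsf T}$, and so
$$\|(\mathrm{Id}-\Pi_\ell)a\|^2\le a^{\mathsf T}\Gamma_\ell^{-1}a\le\delta^2. \tag{5}$$

*Step 2: defining $W$.* Apply Proposition 7 to the live entries of each line $\ell$, with the matrix $\Pi_\ell$. For a column, $P$ consists of the entries with $j\notin S$, and we use its list together with the restrictions of the vectors in $\mathcal V$. For a row, $P$ consists of the entries with $k\in T$, and we use its list. As $e^{-1/(648\eta)}\le n^{-15}$, all applications succeed with probability at least $1-n^{-10}$.

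On the live entries of the columns $k\in T$ and of the rows $j\notin S$, let $W$ be given by the resulting vectors $\omega$. These prescriptions overlap only on $A\cap\Omega$, where both equal $-1$. Put $W=0$ elsewhere.

With probability at least $0.99$ we have $|A|\ge0.24Nq$, and then $|A\cap\Omega|\ge Nq/8$. This gives (a). Part (b) follows from (3) and (5) for the all-ones vectors. Part (d) follows from (3), since $\eta^{-1/2}=100\sqrt L$.

*Step 3: proof of (c).* On $\Omega$, a matrix $B\in\mathcal H$ is the sum of $B'$ and at most $N+q$ nonnegative pieces, each belonging to the list of a line. A piece on a row $j\in S$ or a column $k\notin T$ meets only nonnegative entries of $W$. Any other piece contributes at least $-100\sqrt L\,\delta$ to $\langle W,B\rangle$, by (3) and (5).

Let $\mu$ be the mass of $B'$. If $\mu\le\delta$, then $\langle W,B'\rangle\ge-\delta$. Otherwise each line of $B'$ has mass at most $\eta\mu$. Writing $B'(\cdot)$ for the mass of a block, we have
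$$\langle W,B'\rangle\ge Z:=\tfrac34B'(S\times T)+\tfrac34B'\big((U\setminus S)\times(K\setminus T)\big)-B'(A),$$
and $\mathbf EZ=\mu/8$. Changing the membership of one element in $S$ or $T$ changes $Z$ by at most $7/4$ times the mass of its line. The squares of these bounds sum to at most $\frac{49}8\eta\mu^2$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr[Z<0]\le\exp\Big(-\frac{2(\mu/8)^2}{\frac{49}8\eta\mu^2}\Big)=e^{-1/(196\eta)}\le n^{-50}.$$
Outside these $h$ events, $\langle W,B\rangle\ge-\delta-100(N+q)\sqrt L\,\delta\ge-n^{-5}$ for all $B\in\mathcal H$. The total failure probability is below $1/4$. ∎

## 4 A Lower Bound for All Formulations

We now prove Theorem 2. A formulation yields a factorization with about $r$ terms. For a parameter $s$, which plays the role of the group size, we show that only about $rs/m$ terms are concentrated on a typical client. Proposition 8(c) deals with these. The other terms depend so little on the route of that client that parts (b) and (d) control them with a relative error of about $1/s+1/p$.

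We need the following entropy estimate, proved in the Appendix. Estimates of this kind underlie the work of Chan et al. (2016).

**Proposition 9** *Let $\psi$ be a function of independent, finitely-valued random variables $X_1,\dots,X_d$, with values in $[n^{-8},n]$.*

*(a) $\sum_l\mathbf E\big(\sqrt{\mathbf E[\psi\mid X_l]}-\sqrt{\mathbf E\psi}\big)^2\le9L\,\mathbf E\psi$.*

*(b) If the $X_l$ are uniform bits, at most $210L$ indices $l$ satisfy $\mathbf E[\psi\mid X_l=0]<\frac12\mathbf E\psi$.*

Let $Q$ satisfy the hypothesis of Theorem 2, and put $\varepsilon=1/\rho$. We may assume that $\min\{p,mpq/r\}\ge C_1L^6$ for a large constant $C_1$, since otherwise the conclusion holds for any $\kappa\le1/C_1$. Then $r\le n$. As $r\ge mp$, both $p$ and $q$ are at least $C_1L^6$.

### 4.1 The Factorization

Fix $j_0\in J$ and a set $J'\subseteq J\setminus\{j_0\}$ of size $2N$, where $N=\lfloor(p-1)/2\rfloor\ge p/3$.

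A triple $(\xi,Y,k)$ with $\xi\in(J')^M$, $Y\subseteq J'$ and $k\in K$ defines a solution. Client $i$ uses minor facility $\xi_i$ if $\xi_i\in Y$, and uses $j_0$ otherwise. All goods come from $k$, and exactly the used facilities are open.

For $i\in M$, $S\subseteq J'$ and $T\subseteq K$, the affine function $\mathrm{cut}_{i,S,T}-\varepsilon$ is nonnegative on $Q$. By Farkas' lemma it equals, on $Q$, a nonnegative combination of the slacks of $Q$ and the constant $1$. Evaluating at a fixed preimage of each solution, we get
$$\mathrm{cut}_{i,S,T}(\xi,Y,k)-\varepsilon=\sum_t\alpha_t(i,S,T)\,\beta_t(\xi,Y,k), \tag{6}$$
with at most $r+1$ terms and $\alpha_t,\beta_t\ge0$.

Drop the terms with $\beta_t\equiv0$, and scale the others so that $\max\beta_t=1/2$. The left-hand side of (6) is at most $m+1$, so $\alpha_t\le2(m+1)\le n/2$. Now add $n^{-8}$ to every $\alpha_t$ and $\beta_t$. From here on
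$$n^{-8}\le\alpha_t\le n,\qquad n^{-8}\le\beta_t\le1,$$
and (6) holds with an error of at most $n^{-5}$.

For $U\subseteq J'$ define the following averages, where $T$ and $\xi$ are always random:
$$a_t(i,U)=\mathop{\mathbf E}_{S\subseteq U}\alpha_t(i,S,T),\qquad a_t(U)=\frac1m\sum_ia_t(i,U),\qquad b_t(U,k)=\mathop{\mathbf E}_{Y\subseteq J'\setminus U}\beta_t(\xi,Y,k).$$
If $S\cap Y=\emptyset$, no flow passes through $S$, and the value of (2) is at most 2. Averaging (6) therefore gives
$$\sum_ta_t(i,U)\,b_t(U,k)\le3\qquad\text{for all }i,U,k. \tag{7}$$

For a client $i$ and a set $U\subseteq J'$ of size $N$, define matrices $B_t\in[0,1]^{U\times K}$ by
$$B_t(j,k)=\mathbf E\big[\beta_t(\xi,Y,k)\ \big|\ \xi_i=j,\ Y\cap U=\{j\}\big].$$
Their dependence on $(i,U)$ is suppressed. In the solutions averaged here, client $i$ uses $j$, and no other facility of $U$ is used. Hence for all $S\subseteq U$ and $T\subseteq K$, and all $(j,k)\in U\times K$ outside $S\times(K\setminus T)$,
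$$\Big|\sum_t\alpha_t(i,S,T)B_t(j,k)-\big([j\notin S]+[k\in T]-\varepsilon\big)\Big|\le n^{-5}. \tag{8}$$

### 4.2 Heavy and Light Terms

Let $s>0$, and write $U-j$ for $U\setminus\{j\}$. A term $t$ is *heavy* for $(i,U)$ if
$$a_t(i,U-j)>\frac ms\,a_t(U-j) \tag{9}$$
for some $j\in U$. Otherwise it is *light*. Put
$$D_t(j,k)=\Big(\sqrt{B_t(j,k)}-\sqrt{b_t(U,k)}\Big)^2,\qquad \Delta=\frac1{Nq}\sum_{t\text{ light}}\ \sum_{j\in U}\sum_{k\in K}a_t(i,U-j)\,D_t(j,k).$$
The next proof borrows the random partition of Razborov (1992) and the use of Hellinger distance from Bar-Yossef et al. (2004) and Braun and Pokutta (2016).

**Proposition 10** *There is a pair $(i,U)$ with $|U|=N$ that has $O(rsL/m)$ heavy terms and satisfies $\Delta=O(L/s+L/N)$.*

**Proof.** Choose $i$ and $U$ independently at random. By Markov's inequality it suffices to prove both bounds in expectation.

*Heavy terms.* Fix $t$ and $U$. Apply Proposition 9(b) to the average of $\alpha_t$ over $i$ and $T$, as a function of $S\subseteq U$. At most $210L$ elements $j$ have $a_t(U-j)<a_t(U)/2$. For each of these, fewer than $s$ clients satisfy (9).

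If (9) holds for any other $j$, then
$$a_t(i,U)\ge\tfrac12a_t(i,U-j)>\frac m{4s}a_t(U),$$
which is true of fewer than $4s$ clients. So $t$ is heavy for $O(sL)$ of the $m$ clients. Summing over $t$ gives the first bound.

*Light terms.* A random pair $(U,j)$ with $j\in U$ is obtained by choosing $V\subseteq J'$ of size $N-1$, then one of the $N+1$ elements $j\in J'\setminus V$, and putting $U=V\cup\{j\}$.

Fix $t$, $V$ and $k$. Let $\beta=\beta_t(\xi,Y,k)$, for random $\xi$ and random $Y\subseteq J'\setminus V$. For $j\in J'\setminus V$ write
$$b=\mathbf E\beta,\qquad b^0_j=\mathbf E[\beta\mid j\notin Y],\qquad b^1_j=\mathbf E[\beta\mid j\in Y],\qquad b_{ij}=\mathbf E[\beta\mid j\in Y,\ \xi_i=j].$$
Then $b=b_t(V,k)$, $b^0_j=b_t(U,k)$ and $b_{ij}=B_t(j,k)$. Consequently
$$D_t(j,k)\le2\Big(\sqrt{b_{ij}}-\sqrt{b^1_j}\Big)^2+2\Big(\sqrt{b^1_j}-\sqrt{b^0_j}\Big)^2. \tag{10}$$

Proposition 9(a), applied to the bits of $Y$, gives
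$$\sum_j\Big(\sqrt{b^1_j}-\sqrt{b^0_j}\Big)^2\le2\sum_j\Big[\Big(\sqrt{b^1_j}-\sqrt b\Big)^2+\Big(\sqrt{b^0_j}-\sqrt b\Big)^2\Big]\le36Lb. \tag{11}$$
For fixed $Y$, the same proposition applied to $\xi$ gives
$$\sum_{i\in M}\sum_{j\in J'}\Big(\sqrt{\mathbf E[\beta\mid Y,\xi_i=j]}-\sqrt{\mathbf E[\beta\mid Y]}\Big)^2\le18NL\,\mathbf E[\beta\mid Y].$$
The function $(\sqrt x-\sqrt y)^2$ is jointly convex. So $(\sqrt{b_{ij}}-\sqrt{b^1_j})^2$ is at most the expectation of the $(i,j)$ summand given $j\in Y$, which is at most twice its unconditional expectation. Thus
$$\sum_{i\in M}\sum_{j\in J'\setminus V}\Big(\sqrt{b_{ij}}-\sqrt{b^1_j}\Big)^2\le36NLb. \tag{12}$$

Multiply (10) by $a_t(i,V)$ and by the indicator that $t$ is light for $(i,V\cup\{j\})$, and average over $i$ and $j$. For the first summand use (12) and the bound $a_t(i,V)\le(m/s)a_t(V)$, which holds for light terms. For the second, drop the indicator and use (11). The result is at most
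$$72L\Big(\frac1s+\frac1N\Big)a_t(V)\,b_t(V,k).$$
Summing over $t$ with (7), and averaging over $V$ and $k$, we get $\mathbf E\Delta\le216L(1/s+1/N)$. ∎

### 4.3 Proof of Theorem 2

Take $s=mpq/(C_2rL^5)$ for a large constant $C_2$, and fix $(i,U)$ as in Proposition 10. Let $\mathcal H$ consist of the matrices $B_t$ of the heavy terms. Their number $h$ satisfies $hL^4=O(pq/C_2)$. Hence (4) holds when $C_1$ and $C_2$ are large.

*Step 1: light columns are nearly constant.* For a light term $t$ and $k\in K$, write $b=b_t(U,k)$ and define $\theta_{tk}\in\mathbf R^U$ by
$$\theta_{tk}(j)=\min\{B_t(j,k),4b\}-b .$$
Then
$$0\le B_t(j,k)-b-\theta_{tk}(j)\le4D_t(j,k),\qquad \theta_{tk}(j)^2\le9b\min\{b,\ D_t(j,k)\}. \tag{13}$$
The first statement holds because $B_t(j,k)\ge4b$ implies $D_t(j,k)\ge B_t(j,k)/4$. For the second, put $x=\min\{B_t(j,k),4b\}$. Then $\sqrt x+\sqrt b\le3\sqrt b$, and $(\sqrt x-\sqrt b)^2$ is at most both $b$ and $D_t(j,k)$.

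By Proposition 9(b), all but at most $210L$ elements $j\in U$ satisfy $a_t(i,U)\le2a_t(i,U-j)$. Using the two alternatives in (13) for the exceptional and the other elements, we obtain
$$\frac{a_t(i,U)\|\theta_{tk}\|^2}{b_t(U,k)}\le1890L\,a_t(i,U)b_t(U,k)+18\sum_{j\in U}a_t(i,U-j)D_t(j,k).$$
By (7), the sum of the right-hand side over light $t$ and all $k$ is $O(q(L+N\Delta))$. Also $\sum_{t,k}a_t(i,U)b_t(U,k)\le3q$. The Cauchy–Schwarz inequality yields
$$\sum_{t\text{ light}}\sum_ka_t(i,U)\|\theta_{tk}\|=O\big(q\sqrt{L+N\Delta}\big). \tag{14}$$

*Step 2: choosing the dicut.* For $S\subseteq U$ and $T\subseteq K$ let
$$\Lambda(S,T)=\sum_{t\text{ light}}\alpha_t(i,S,T)\Big(100\sqrt L\sum_k\|\theta_{tk}\|+4\sum_{j\in U\setminus S}\sum_kD_t(j,k)\Big).$$
For random $S$ and $T$ we have $\mathbf E\big(\alpha_t(i,S,T)[j\notin S]\big)=a_t(i,U-j)/2$. Therefore, by (14) and Proposition 10,
$$\mathbf E\Lambda=O\big(q\sqrt{L(L+N\Delta)}\big)+2Nq\Delta=O\big(q(L+N\Delta)\big)=O\Big(NqL\Big(\frac1s+\frac1N\Big)\Big).$$

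Apply Proposition 8 to $\mathcal H$ and the set $\mathcal V$ of the vectors $\theta_{tk}$, of which there are at most $(r+1)q\le n^2$. The matrix $W$ exists with probability at least $3/4$, and $\Lambda\le2\mathbf E\Lambda$ with probability at least $1/2$. Fix $S$, $T$ and $W$ for which both hold, and put
$$\Sigma=\sum_t\alpha_t(i,S,T)\,\langle W,B_t\rangle .$$

*Step 3: a lower bound on $\Sigma$.* For heavy $t$, Proposition 8(c) gives $\langle W,B_t\rangle\ge-n^{-5}$.

Let $t$ be light. The columns $k\notin T$ contribute nonnegatively to $\langle W,B_t\rangle$. Split a column $k\in T$ into the constant $b_t(U,k)$, the vector $\theta_{tk}$, and the nonnegative remainder in (13). By parts (b), (d) and (a) of Proposition 8, respectively, the column contributes at least
$$-n^{-5}-100\sqrt L\,\|\theta_{tk}\|-4\sum_{j\in U\setminus S}D_t(j,k).$$
Summing over all terms and using $\alpha_t\le n$, we get
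$$\Sigma\ge-\Lambda(S,T)-(r+1)qn^{-4}\ge-\Lambda(S,T)-1. \tag{15}$$

*Step 4: an upper bound on $\Sigma$.* Let
$$\Sigma_0=\sum_{j,k}W_{jk}\big([j\notin S]+[k\in T]\big).$$
By Proposition 8(b), $|\Sigma_0|\le(N+q)n^{-5}$. This sum counts the entries in $A=(U\setminus S)\times T$ twice and all other nonzero entries of $W$ once. So the sum of all entries of $W$ is $\Sigma_0-W(A)$. Since $W$ vanishes on $S\times(K\setminus T)$, we can apply (8):
$$\Sigma\le\Sigma_0-\varepsilon\big(\Sigma_0-W(A)\big)+\tfrac54Nq\,n^{-5}\le-\frac{\varepsilon Nq}8+1. \tag{16}$$

Inequalities (15) and (16) give $\varepsilon Nq/8\le2\mathbf E\Lambda+2$. Hence
$$\frac1\rho=\varepsilon=O\Big(\frac Ls+\frac LN\Big)=O\Big(\frac{rL^6}{mpq}+\frac Lp\Big),$$
which proves Theorem 2. ∎

## 5 Extensions

The proof of Theorem 2 uses only solutions with one major facility and no idle open facility. It therefore applies to models that forbid idle facilities, such as the model MC′ of Aardal et al. (1994), whatever valid inequalities are added and counted in the size. The objectives (2) have coefficients 0 and 1 and no fixed costs on the minor level. Their optimum is at least one, and MC certifies this, so the obstruction is unrelated to the NP-hardness of TUFL.

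The result also bears on single-source fixed-charge network flow. For $m=p\le q$, the network of TUFL has $m$ sinks and $\Theta(pq)$ arcs. On these networks, coming within a factor $\rho<\kappa m/L^6$ of the multi-commodity bound requires size $\Omega(\text{sinks}\times\text{arcs}/(\rho L^6))$. Up to the logarithms, this is the size obtained by merging the commodities $\rho$ at a time.

Our bounds concern the worst case over all nonnegative costs, and the objectives (2) are not metric. For metric costs MC has gap at most 3 (Aardal, Chudak and Shmoys, 1999), and we have not determined how the required size depends on the gap in that case. Nor do the bounds apply to models that are built after the costs are known, as in a cutting plane algorithm. They thus support the approach of Aardal et al. (1994): a substantially smaller model can be guaranteed to come close to the multi-commodity bound only if it is adapted to the instance.

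## Appendix

**Proof of Proposition 3.** The weights form a fractional cover of $M$. Chvátal (1979) showed that a set-covering problem on $m$ elements has a cover costing at most $H_m$ times any fractional cover. Take such a cover by trees and open all its facilities. Assign each client as in one of the trees containing it, and supply each used minor facility $j$ from an open major facility $k$ with least $d_{jk}$. As all costs are nonnegative, this solution costs no more than the cover. ∎

**Proof of Proposition 9.** Let $\nu$ be the distribution with density $\psi/\mathbf E\psi$ relative to the law of $(X_1,\dots,X_d)$. This density is at most $n^9$, so the relative entropy of $\nu$ is at most $9L$. The reference measure is a product, so the relative entropies of the marginals of $\nu$ sum to at most $9L$.

The $l$-th marginal has density $\psi_l=\mathbf E[\psi\mid X_l]/\mathbf E\psi$. By Jensen's inequality, its relative entropy satisfies
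$$\mathbf E[\psi_l\ln\psi_l]\ge-2\ln\mathbf E\sqrt{\psi_l}\ge2\big(1-\mathbf E\sqrt{\psi_l}\big)=\mathbf E\big(\sqrt{\psi_l}-1\big)^2 .$$
Summing over $l$ and multiplying by $\mathbf E\psi$ proves (a). Each index in (b) contributes at least $\frac12(1-1/\sqrt2)^2\,\mathbf E\psi$ to the sum in (a). Since $18/(1-1/\sqrt2)^2<210$, part (b) follows. ∎
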